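\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\supp}{supp}

\title{Reconstructing Arbitrary Trees from Traces\\
without the Topology or the Sibling Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trace reconstruction in the tree edit distance model when the
learner knows nothing about the tree except its size.
Maranzatto~\cite{Mar21} showed that subexponentially many traces determine
the labels of an arbitrary tree, provided that its topology is known and
the traces record the order of siblings. We remove both assumptions. For
every fixed deletion probability, $\exp(\tilde O(n^{2/3}))$ unordered
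traces determine the topology and the labels of every $n$-node tree, up to
isomorphism. The proof has three parts: a reduction to counting patterns,
an interpolation lemma for multisets, and a recursion that halves the size
of the tree. We end with an example showing that, in this generality, the
exponent $2/3$ cannot be lowered below $1/2$.
\end{abstract}

\section{Introduction}

This paper concerns \emph{tree trace reconstruction}, the problem posed by
Davies, R\'acz and Rashtchian~\cite{DRR} of recovering a labeled tree from
copies that have lost a random set of nodes. We ask whether a
subexponential number of copies still suffices when the learner is given
neither the shape of the tree nor an ordering of its nodes.

\subsection{String trace reconstruction}

The original problem, due to Batu et al.~\cite{BKKM}, is about strings.

\begin{definition}[string trace reconstruction]
A trace of $x\in\{0,1\}^n$ is the subsequence that remains after each bit is
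deleted independently with probability $q$. We write $T(n,q,\delta)$ for
the least number of independent traces from which every $x$ can be
recovered with probability at least $1-\delta$.
\end{definition}

For fixed $q$ and $\delta$, this quantity is now known to be at most
quasipolynomial in $n$~\cite{BVW}.

\subsection{Tree trace reconstruction}

Our trees are rooted, and each node $v$ has a label $\ell(v)\in\{0,1\}$. In
the \emph{tree edit distance} (TED) model, each non-root node is deleted
independently with probability $q\in(0,1)$. Each surviving non-root node
then becomes a child of its nearest surviving proper ancestor. We write
$p=1-q$.

The main theorem of~\cite{Mar21} says that $T(n,q,\delta)$ traces suffice
to recover the labels of any tree. It has two hypotheses: the topology is
known, and the traces retain the left-to-right order of siblings. The
second lets a traversal turn each trace into a string, and the first lets
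the reconstructed string be written back onto the tree. Neither need hold
for a physical branched structure, whose arms come in no particular order.
We therefore consider the following problem.

\begin{definition}[unordered tree trace reconstruction]
Two trees are isomorphic if some bijection between their nodes preserves
the root, the edges and the labels. An \emph{unordered trace} of $T$ is the
isomorphism class of a TED trace of $T$. Given $n$, $q$ and independent
unordered traces of an unknown $n$-node tree $T$, the learner must output a
tree isomorphic to $T$ with probability at least $1-\delta$.
\end{definition}

Waiting for a trace without deletions solves this problem with
$O(p^{-n}\log(2/\delta))$ traces. We know of no earlier subexponential
bound for it, even when the topology is given.

\subsection{Our results}

Our main result, Theorem~\ref{thm:main}, is that
\[
\exp\!\big(O(p^{-1}n^{2/3}\log^{7/3}n)\big)\cdot\log(2/\delta)
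\]
unordered traces suffice to reconstruct every $n$-node tree. There is no
restriction on the degrees, the height, the labels or the deletion
probability. The paper is organized as follows.
\begin{itemize}
\item In Section~\ref{sec:patterns}, we reduce reconstruction to separating
any two trees by the count of a small pattern.
\item In Section~\ref{sec:multisets}, we prove an interpolation lemma for
multisets. It takes over the role of the sibling order.
\item In Section~\ref{sec:main}, we show that patterns of size
$O(n^{2/3}\log^{4/3}n)$ separate all $n$-node trees, and deduce the main
theorem.
\item In Section~\ref{sec:lower}, we put the bound in context with a short
example that needs $\exp(\Omega(\sqrt n))$ unordered traces. Our bound is
larger than $T(n,q,\delta)$, and the example shows that this is
unavoidable once the order is dropped.
\end{itemize}

\section{Related Work}

For strings, Nazarov and Peres~\cite{NP} and De, O'Donnell and
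Servedio~\cite{DOS} proved the upper bound $\exp(O(n^{1/3}))$, which
Chase~\cite{Chase} lowered to $\exp(\tilde O(n^{1/5}))$. Burudgunte,
Valiant and Wang~\cite{BVW} obtained a quasipolynomial bound. Two
subsequent preprints give the upper bound
$\exp(O(\log^3n\,(\log\log n)^6))$~\cite{OAIupper} and the lower bound
$n^{\Omega(\log\log n)}$~\cite{OAIlower}. Through~\cite{Mar21}, each of
these upper bounds holds for ordered trees of known topology.

For trees, Davies et al.~\cite{DRR} treated complete $k$-ary trees and
spiders, and Brailovskaya and R\'acz~\cite{BR} handled a broader class of
known topologies. Maranzatto~\cite{Mar21} also considered learning the
topology of a special class of ``fuzzy'' trees, and continued the study of
reductions to strings in~\cite{Mar24}. These works use ordered traces.
Unordered traces are closer to the random induced subgraphs of McGregor and
Sengupta~\cite{MS}. In that model an arbitrary graph needs exponentially
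many traces, although its degree sequence needs only subexponentially
many~\cite{GGY}.

We borrow several ideas. The generating function substitution in
Lemma~\ref{lem:traces} comes from~\cite{NP,DOS}. Extrapolating such a
function to zero, in order to count occurrences without gaps, was done for
subwords by Chen et al.~\cite{CDLSS}. Lemma~\ref{lem:profile} is the moment
argument of Krasikov and Roditty~\cite{KR}. Isolating one member of a
sparse family by fixing rare values is standard in population
recovery~\cite{WY}, and Ban et al.~\cite{Ban} studied sparse mixtures of
strings under deletions. The new ingredients are
Lemma~\ref{lem:multiset} and the recursion in Section~\ref{sec:main}.

\section{Learning trees from pattern counts}\label{sec:patterns}

From now on we identify isomorphic trees, and logarithms are to base $2$.
We write $u\prec v$ if $u$ is a proper ancestor of $v$, and $u\preceq v$ if
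$u\prec v$ or $u=v$. The subtree rooted at $u$ is $T_u$, and the
\emph{size} of $u$ is $|T_u|$. The indicator of a statement $E$ is $[E]$.
Note that a trace is the restriction of $\prec$ and $\ell$ to the surviving
nodes.

\begin{definition}[statistics]
A \emph{condition} is a Boolean combination of statements $x=y$, $x\prec y$
and $\ell(x)=0$ about node variables. A \emph{pattern} with parameters
$\mathbf u=(u_1,\dots,u_j)$ and $k$ \emph{marks}
$\mathbf x=(x_1,\dots,x_k)$ is a pair of conditions
$\theta(\mathbf u,\mathbf x)$ and $\xi(\mathbf u,\mathbf x,z)$. Its
\emph{count} is the following function of $T$ and $\mathbf u$:
\[
\#\{\mathbf x\in T^k:\ \theta(\mathbf u,\mathbf x)\text{ holds, and no }
z\in T\text{ satisfies }\xi(\mathbf u,\mathbf x,z)\}.
\]
A \emph{statistic of degree at most $k$} is a real linear combination of
counts of patterns with at most $k$ marks. We allow $j=0$ and $k=0$. A
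statistic has no parameters unless we display them.
\end{definition}

We will use the following rules freely.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item The degree of a product of statistics is at most the sum of their
degrees. Summing a parameter over all nodes raises the degree by at most
one.
\item If $f(T)$ has degree at most $k$, then so does $f(T_u)$, as a
statistic with parameter $u$.
\item The indicators that $u$ is the root, that $u$ is the parent of $v$,
and that $u,v$ are siblings have degree $0$. The size and the depth of $u$
have degree at most $1$.
\item For a fixed tree $A$, the indicators $[T\cong A]$ and $[T_u\cong A]$
have degree at most $|A|$. The indicator $[\,|T_u|\ge L\,]$ has degree at
most $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
To multiply two counts, concatenate their lists of marks, and take the
conjunction of the $\theta$'s and the disjunction of the $\xi$'s. To sum
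over a parameter, make it a mark. For (2), add $u\preceq x_i$ to $\theta$
for every $i$, and add $u\preceq z$ to $\xi$.

For (3), $u$ is the root if no $z$ has $z\prec u$. It is the parent of $v$
if $u\prec v$ and no $z$ has $u\prec z\prec v$. Distinct nodes are siblings
if no $z$ is a proper ancestor of exactly one of them. Size and depth count
the nodes $x\succeq u$ and $x\prec u$.

For (4), require that $|A|$ distinct marks have the labels and ancestor
relations of $A$, and that no node is unmarked. The count is
$|\mathrm{Aut}(A)|\,[T\cong A]$. Now use (2), together with
$[\,|T_u|\ge L\,]=1-\sum_{|A|<L}[T_u\cong A]$.
\end{proof}

A deletion can create an occurrence of a pattern by removing a forbidden
node. To correct for this we use the two-constants theorem in the slit disk
(see~\cite[Chapter~4]{Ransford}). It states that if a polynomial $G$
satisfies $|G|\le B$ on the closed unit disk, then
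\begin{equation}\label{eq:two}
|G(0)|\le B^{1-\gamma}\max_{w\in[q,1]}|G(w)|^{\gamma},
\qquad\text{where}\quad
\gamma=\frac2\pi\arcsin\frac{1-q}{1+q}\ge\frac p\pi .
\end{equation}
Here $\gamma$ is the harmonic measure of the slit $[q,1]$ seen from $0$.

\begin{lemma}\label{lem:traces}
Let $k\ge1$. Suppose that for any two distinct $n$-node trees, some
statistic of degree at most $k$ takes different values on them. Then
$(2n)^{O(k/p)}\log(2/\delta)$ unordered traces suffice to reconstruct any
$n$-node tree.
\end{lemma}

\begin{proof}
The learner first deletes the root of each trace with probability $q$. This
gives a forest $\tilde T$ in which every node of $T$ survives independently
with probability $p$.

Fix $T\ne T'$. Some pattern $(\theta,\xi)$ with at most $k$ marks has
different counts in $T$ and $T'$. By moving the conditions
$\neg\xi(\mathbf x,x_i)$ into $\theta$, we may assume that
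$\xi(\mathbf x,z)$ is false whenever $z$ is a mark. For a forest $F$, let
$N_F(\mathbf x)$ be the number of $z\in F$ satisfying $\xi(\mathbf x,z)$.
Let $\#\mathbf x$ be the number of distinct nodes in $\mathbf x$. Summing
over the tuples in $F$ that satisfy $\theta$, and taking $0^0=1$, put
\[
G_F(w)=\sum_{\mathbf x}w^{N_F(\mathbf x)},\qquad
H_F(\zeta)=\sum_{\mathbf x}p^{-\#\mathbf x}\zeta^{N_F(\mathbf x)} .
\]
A condition on surviving nodes has the same truth value in $\tilde T$ as in
$T$. The tuple $\mathbf x$ survives with probability $p^{\#\mathbf x}$.
Given that it does, $N_{\tilde T}(\mathbf x)$ is binomial with parameters
$N_T(\mathbf x)$ and $p$. Hence
\[
\mathbb E\,H_{\tilde T}(\zeta)=G_T(q+p\zeta).
\]

Let $G=G_T-G_{T'}$. Then $G(0)$ is the difference of the two counts, so
$|G(0)|\ge1$. Also $|G|\le(2n)^k$ on the unit disk. By \eqref{eq:two} there
is $\zeta\in[0,1]$ with
\[
|G(q+p\zeta)|\ge\eta:=(2n)^{-\pi k/p}.
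\]
So the test function $F\mapsto H_F(\zeta)$ has expectations at least $\eta$
apart under $T$ and $T'$. It depends only on the isomorphism class of $F$,
and its values lie between $0$ and $(n/p)^k\le(2n)^{k/p}$.

There are at most $8^n$ trees. Fix one test function for each pair. By
Hoeffding's inequality and a union bound, the stated number of traces
estimates all of their expectations to within $\eta/3$, with probability at
least $1-\delta$. In that event, the true tree is the only one whose
expectations are all within $\eta/3$ of the estimates.
\end{proof}

\section{Separating multisets}\label{sec:multisets}

The subtrees below a node form a multiset, which we record as a vector of
multiplicities. Summing a statistic over these subtrees gives a linear form
in that vector. The more coefficients of the form we wish to control, the
higher the degree we must pay. The next lemma bounds the total payment. We
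will apply it at up to $\log n$ nested scales, so it matters that its
conclusion loses no constant factor.

Let $I$ be a finite set, and suppose that every linear form on
$\mathbb R^I$ has a nonnegative \emph{cost} with the following property.
\begin{quote}
$(*)$ For every $J\subseteq I$, any prescribed coefficients on $J$ are
attained by some linear form of cost at most $|J|^{2/3}$.
\end{quote}
We have no control over the coefficients outside $J$. The cost of an affine
function is that of its linear part. The cost of a product of affine
functions is the sum of the costs of the factors.

\begin{lemma}\label{lem:multiset}
Let $Y\subseteq\mathbb Z_{\ge0}^I$ consist of $s$ vectors, each with
coordinate sum $t$, and let $c:Y\to\mathbb R$ be not identically zero. Then
there is a product $P$ of at most $s-1$ affine functions, of cost at most
$(ts)^{2/3}$, such that $\sum_{y\in Y}c(y)P(y)\ne0$.
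\end{lemma}

\begin{proof}
We use induction on $s$. For $s=1$ take the empty product. Let $s\ge2$. We
may assume that $c$ is nowhere zero. We may also subtract from each
coordinate its minimum on $Y$. This keeps the coordinate sums equal, does
not increase $t$, and changes only the constant terms of affine functions.

\medskip\noindent\emph{Step 1: three tools.}
For nonempty $Z\subseteq Y$, a \emph{witness on $Z$} is a product $P$ of
affine functions with $\sum_{y\in Z}c(y)P(y)\ne0$. Let $r(Z)$ be the least
degree of any polynomial $P$ with this property. A product of $|Z|-1$
affine functions can vanish at all points of $Z$ but one, so
$r(Z)\le|Z|-1$. Let $w$ be the number of coordinates that are nonconstant
on $Z$.

\smallskip
(A) \emph{There is a witness on $Z$ with $r(Z)$ factors and cost at most
$r(Z)w^{2/3}$.}

By $(*)$, every affine function agrees on $Z$ with one of cost at most
$w^{2/3}$: prescribe the coefficients of the nonconstant coordinates and
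adjust the constant term. Some monomial of degree $r(Z)$ is a witness, and
we replace each of its factors in this way.

\smallskip
(B) \emph{Suppose that a coordinate takes $d+1$ values on $Z$, and let $Z'$
be one of its level sets in $Z$. Then $r(Z)\le d+r(Z')$. Any witness on
$Z'$ gives a witness on $Z$ with $d$ more factors, each of cost at most
$w^{2/3}$.}

This holds because, on $Z$, the indicator of $Z'$ is a product of $d$
affine functions of that coordinate.

\smallskip
(C) \emph{Suppose that $|Z|\le4$ and $r(Z)=2$. Let $w_2$ coordinates take
exactly two values on $Z$, let $w_3$ take at least three, and put
$\omega=w_2/2+w_3$. Then $3\omega\le2w_2+3w_3\le t|Z|$, and $w_2=0$ unless
$|Z|=4$. There is a witness on $Z$ with two factors and cost at most
$2\omega^{2/3}$.}

By (B), $c$ sums to zero on each level set of a two-valued coordinate, so
each such level set has at least two points. Thus a two-valued coordinate
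has sum at least $2$ over $Z$. A coordinate with more values has sum at
least $3$. This proves the first two assertions. If $w_2=0$, the witness
comes from (A).

Otherwise, let $\{y_1,y_2\}$ and $\{y_3,y_4\}$ be the level sets of a
two-valued coordinate. Then $c(y_2)=-c(y_1)$ and $c(y_4)=-c(y_3)$. Since
$\sum_Zc(y)y=0$, we can define
\[
a=c(y_1)(y_1-y_2)=-c(y_3)(y_3-y_4),\qquad b=\tfrac12(y_1+y_2-y_3-y_4).
\]
Both vectors are nonzero, and all linear forms $\phi,\psi$ satisfy
\[
\sum_{y\in Z}c(y)\phi(y)\psi(y)=\phi(a)\psi(b)+\phi(b)\psi(a).
\]
The right side is symmetric in $a$ and $b$, so suppose that
$|\supp a|\le|\supp b|$. By $(*)$ there are $\phi$ and $\psi$ with
$\phi(a)\ne0$ and $\psi(b)\ne0$, of costs at most $|\supp a|^{2/3}$ and
$|\supp b|^{2/3}$. If $\phi(b)\ne0$ then $\phi^2$ is a witness, and
otherwise $\phi\psi$ is. A two-valued coordinate on which $y_1$ and $y_2$
differ takes both of its values on both pairs, so it vanishes on
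$y_1+y_2-y_3-y_4$. Hence $|\supp a|+|\supp b|\le w_2+2w_3=2\omega$, and (C)
follows by concavity.

\medskip\noindent\emph{Step 2: splitting along a light coordinate.}
Put $M=ts$. The \emph{relative cost} of a witness is its cost divided by
$M^{2/3}$, and we need it to be at most $1$. The \emph{mass} of a
coordinate is its sum over $Y$, so the masses add up to $M$. Let $v$
coordinates be nonconstant on $Y$, and choose one of them with the least
mass $\mu$. Suppose it takes $d+1$ values. Let $Z$ be its smallest level
set, and put $z=|Z|$. Then
\[
v\le M/\mu,\qquad \mu\ge z\,d(d+1)/2,\qquad tz\le M/(d+1).
\]
Combine (B) either with (A) or with the induction hypothesis for $Z$. This
gives witnesses on $Y$ with at most $d+z-1\le s-1$ factors, and with
relative costs at most
\[
\rho_1=(d+z-1)\mu^{-2/3}\qquad\text{and}\qquad
\rho_2=d\mu^{-2/3}+(d+1)^{-2/3}
\]
respectively. These settle the following cases.
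\begin{itemize}
\item If $z=1$, then $\rho_1^3\le4d/(d+1)^2\le1$.
\item If $z\ge2$ and $d\ge3$, then
$\rho_2^3\le(d^{1/3}+1)^3/(d+1)^2\le4/(d+1)\le1$.
\item If $z=2$ and $d=2$, then $\rho_1\le3\cdot6^{-2/3}<0.91$.
\item If $z\ge3$ and $d=2$, then $\rho_2\le2\cdot9^{-2/3}+3^{-2/3}<0.95$.
\item If $d=1$ and $\mu\ge5$, then $\rho_2\le5^{-2/3}+2^{-2/3}<0.98$.
\end{itemize}
We may therefore assume that
\[
d=1,\qquad 2\le z\le\mu\le4,\qquad s\ge2z .
\]
If $r(Y)\le1$, then (A) suffices because $v\le M$. If $r(Y)=2$ and
$\mu\ge3$, then (A) gives relative cost at most $2\cdot3^{-2/3}<1$. Two
cases remain.

\medskip\noindent\emph{Step 3: the case $r(Y)=2$ and $\mu=2$.}
Here $s\ge4$, and our witnesses will have two factors. If $s=4$, then (C)
applied to $Y$ gives relative cost at most $2\cdot3^{-2/3}<1$.

Let $s\ge5$. Since $\sum_Yc(y)y=0$, a coordinate of mass $2$ is the
indicator of a pair $\{y,y'\}$ with $c(y)=-c(y')$. Call such a pair
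\emph{opposite}. Let $xM$ coordinates have mass $2$, so that $x\le1/2$. The
other nonconstant coordinates have mass at least $3$, and hence
\[
v\le(1+x)M/3 .
\]
Take the opposite pair indicated by the largest number $g$ of coordinates.
Its two points differ in $w$ coordinates, where
\[
w\le v-g\qquad\text{and}\qquad w\le2(t-g).
\]
By (A) and (B) there is a witness on $Y$ of cost at most $v^{2/3}+w^{2/3}$.

Suppose that $s\ge6$. There are at most $s^2/4$ opposite pairs, so
$g\ge4xM/s^2$ and
\[
\frac wM\le\frac2s-\frac{8x}{s^2}\le\frac13-\frac{2x}9 .
\]
The last step holds because the middle expression decreases in $s$ for
$s\ge8x$. The relative cost is thus at most
\[
\Big(\frac{1+x}3\Big)^{2/3}+\Big(\frac13-\frac{2x}9\Big)^{2/3}.
\]
This increases with $x$ as long as the ratio of the first base to the
second is below $27/8$. On $[0,1/2]$ that ratio is at most $9/4$. So the
relative cost is at most $(1/2)^{2/3}+(2/9)^{2/3}<0.630+0.367<1$.

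Suppose that $s=5$. Since $\sum_Yc=0$ and $c$ is nowhere zero, no two
opposite pairs are disjoint. Opposite pairs cannot form a triangle, so they
share a common point $y$. There are at most three of them, since four would
give $\sum_Yc=-3c(y)$. Thus $g\ge xM/3$, and $v-g\le M/3$. Averaging the
two bounds on $w$ gives
\[
v+w\le\tfrac32(v-g)+t\le0.7M .
\]
By concavity, the relative cost is at most $2(0.35)^{2/3}=0.98^{1/3}<1$.

\medskip\noindent\emph{Step 4: the case $r(Y)\ge3$.}
By (B) we have $r(Z)\ge2$. Hence $z\in\{3,4\}$ and $s\ge6$. Our witnesses
will have at most four factors. Recall that $tz\le M/2$.

Suppose that $r(Z)=3$, so that $z=\mu=4$. A coordinate taking two or three
values on $Z$ would give $r(Z)\le2$, by (B) applied to its smallest level
set. So every coordinate that is nonconstant on $Z$ takes four values there
and has sum at least $6$ over $Z$. There are at most $M/12$ such
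coordinates. By (A) and (B), the relative cost is at most
$4^{-2/3}+3\cdot12^{-2/3}<0.97$.

Suppose finally that $r(Z)=2$. By (B) and (C), there is a witness on $Y$ of
cost at most $v^{2/3}+2\omega^{2/3}$, where $3\omega\le2w_2+3w_3\le M/2$.
Consider a coordinate $y_i$ that takes at least three values. At least
three points of $Y$ have $y_i\ge1$, since otherwise $y_i$ times an affine
function would be nonzero at exactly one point, contradicting $r(Y)\ge3$.
The polynomial $y_i(y_i-1)$ shows in the same way that at least two points
have $y_i\ge2$. So this coordinate has mass at least $5$, and
\[
z(v-w_3)+5w_3\le M .
\]
If $z=3$, then $\omega=w_3$ and $3v+2\omega\le M$. This gives
$v+2\omega\le M/3+4\omega/3\le5M/9$. If $z=4$, then $4v\le M-w_3$ and
$4\omega\le M/2+w_3$. This gives $v+2\omega\le3M/8+M/6<5M/9$. In both
cases, concavity bounds the relative cost by
$3(5/27)^{2/3}=(25/27)^{1/3}<1$.
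\end{proof}

A family of functions on a finite set spans all functions exactly when no
nonzero weighting is orthogonal to it. So we can restate the lemma as
follows.

\begin{corollary}\label{cor:span}
For $Y$ as in Lemma~\ref{lem:multiset}, every function on $Y$ is a linear
combination of products of at most $s-1$ affine functions, each product
having cost at most $(ts)^{2/3}$.
\end{corollary}

\section{Recovering arbitrary trees}\label{sec:main}

Separating two trees may require separating many of their subtrees at once,
so our induction runs over families. Let $K(n,s)$ be the least $k$ such
that every function on every set of at most $s$ trees with $n$ nodes agrees
with a statistic of degree at most $k$. Equivalently, for every nonzero
weighting $c$ of such a set, some statistic $f$ of degree at most $k$ has
$\sum_Tc(T)f(T)\ne0$. Lemma~\ref{lem:rules}(4) gives $K(n,s)\le n$.

We first decompose a tree $T$ with $n\ge4$ nodes. Call a node \emph{big} if
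its size is at least $\sqrt n$. A big node is a \emph{head} if it is the
root or has a big sibling. It is a \emph{tail} if its number of big
children is not $1$. The big nodes split into downward chains, each running
from a head to a tail (possibly the same node) and containing no other head
or tail. The big nodes also form a tree with at most $\sqrt n$ leaves, so
there are at most $2\sqrt n$ chains.

The nodes of size greater than $n/2$ are big and form a path from the root.
Let $h(T)$ be the lowest head on this path, and let $e(T)$ be the tail of
its chain. The \emph{spine} is the path from the root to $e(T)$. A
\emph{branch} is a subtree $T_v$ such that $v$ is off the spine and its
parent is on the spine.

Every branch has at most $n/2$ nodes. To see this, let $v$ be a big root of
a branch. If its parent is $e(T)$, then $v$ has a big sibling because
$e(T)$ is a tail. Otherwise $v$ has a big sibling on the spine. So $v$ is a
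head, and all heads of size greater than $n/2$ lie on the spine.

The next lemma locates the end of the spine.

\begin{lemma}\label{lem:locate}
Let $S$ be a nonempty set of at most $s$ trees with $n\ge4$ nodes. There
are a nonempty $S_1\subseteq S$ and a statistic $\lambda(T,u)$ of degree
$O(s\sqrt n)$ such that, for $T\in S$, we have $\lambda(T,u)\ne0$ if and
only if $T\in S_1$ and $u=e(T)$.
\end{lemma}

\begin{proof}
The statistics
\begin{align*}
V(u)&=[u\text{ is the root}]+[u\text{ is big}]\cdot
\#\{\text{big siblings of }u\},\\
W(u)&=[u\text{ is big}]\cdot\big(1-\#\{\text{big children of }u\}\big)
\end{align*}
have degree $O(\sqrt n)$. They are nonzero exactly at the heads and at the
tails, respectively.

Let $a$ be the least size of $h(T)$ over $T\in S$. Among the trees
attaining $a$, let $b$ be the greatest size of $e(T)$. Let $S_1$ be the set
of trees attaining both. The heads and tails of the trees in $S$ have at
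most $4s\sqrt n$ different sizes. Let $g_a$ and $g_b$ be the Lagrange
polynomials that indicate $a$ and $b$ on this set of sizes, and put
\[
\lambda(T,u)=W(u)\,g_b(|T_u|)\sum_{x\preceq u}V(x)\,g_a(|T_x|).
\]

In a nonzero term, $x$ is a head of size $a>n/2$. The minimality of $a$
forces $x=h(T)$. Next, $u$ is a tail of size $b$ with $h(T)\preceq u$, so
$e(T)\preceq u$. The maximality of $b$ forces $u=e(T)$, and thus
$T\in S_1$. Conversely, if $T\in S_1$ and $u=e(T)$, then exactly one term
is nonzero.
\end{proof}

We now distinguish the following \emph{kinds} of nodes:
\begin{itemize}
\item spine nodes with label $0$, and spine nodes with label $1$;
\item for each tree $A$ with $|A|<\sqrt n$, roots of branches isomorphic to
$A$;
\item for each $m\ge\sqrt n$, roots of branches with $m$ nodes.
\end{itemize}
The \emph{profile} of $T$ lists the number of nodes of each kind at each
depth. To separate profiles we use a theorem of Borwein, Erd\'elyi and
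K\'os~\cite{BEK}. It states that a polynomial $\sum_{i=0}^na_iw^i$ with all
$|a_i|\le1$ and $a_0\ne0$ has at most
$O\big(\sqrt{n(1+\log(1/|a_0|))}\big)$ zeros at $w=1$, counted with
multiplicity.

\begin{lemma}\label{lem:profile}
If two trees $T,T'$ with $n\ge4$ nodes have different profiles, then some
statistic $f(\cdot,u)$ of degree $O(\sqrt{n\log n})$ satisfies
$f(T,e(T))\ne f(T',e(T'))$.
\end{lemma}

\begin{proof}
Let the parameter $u$ be the end of the spine. A node $v$ is on the spine
when $v\preceq u$. It is the root of a branch when $v\not\preceq u$ and no
$z\prec v$ has $z\not\preceq u$. Both indicators have degree $0$.

Choose a kind whose numbers $a_i$ and $a_i'$ at depth $i$ differ for some
$i$. On $T$ and $T'$, the indicator that $v$ has this kind agrees with a
statistic $\chi(u,v)$ of degree at most $3\sqrt n$. For spine nodes this is
clear, and for small branches it follows from Lemma~\ref{lem:rules}(4). For
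large branches, multiply the indicator of branch roots by a Lagrange
polynomial in $|T_v|$. This suffices because the branches of the two trees
have at most $3\sqrt n$ different sizes.

The polynomial $\sum_i(a_i-a_i')w^i$ is nonzero and has integer
coefficients of absolute value at most $n$. Divide it by $n$ and by its
lowest power of $w$, and apply the theorem above. Its order of vanishing at
$1$ is then some $d=O(\sqrt{n\log n})$, and
$\sum_i(a_i-a_i')\binom id\ne0$. So we may take
$f=\sum_v\chi(u,v)\binom{\depth(v)}{d}$.
\end{proof}

We can now carry out the recursion.

\begin{theorem}\label{thm:interp}
There is an absolute constant $C$ such that, for all $n,s\ge1$,
\[
K(n,s)\le C\,(ns)^{2/3}\log^{4/3}(2n).
\]
\end{theorem}

\begin{proof}
We use induction on $n$, for all $s$ simultaneously. If $C\ge3$, the case
$n<4$ follows from $K(n,s)\le n$. Let $n\ge4$, and let $c$ be a nonzero
weighting whose support $S$ has at most $s$ trees. The implied constants
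below do not depend on $C$.

\medskip\noindent\emph{Fixing the profile.}
Take $S_1$ and $\lambda$ from Lemma~\ref{lem:locate}. Until the last step,
the parameter $u$ is always evaluated at $e(T)$. Fix $T_0\in S_1$. For each
$T'\in S_1$ whose profile differs from that of $T_0$, take the statistic
from Lemma~\ref{lem:profile} and subtract its value at $T'$. Let $f_1$ be
the product of these statistics. It has degree $O(s\sqrt{n\log n})$. The
set $S_2\subseteq S_1$ on which $f_1$ is nonzero contains $T_0$, and all of
its trees have the same profile.

\medskip\noindent\emph{Reading one slot.}
A \emph{slot} is a pair $(i,m)$ with $m\ge\sqrt n$ for which this profile
has a positive number $t$ of branches with $m$ nodes rooted at depth $i$.
There are at most $\sqrt n$ slots, and each has $m\le n/2$.

Fix a slot, and let $I$ be the set of $m$-node trees. The \emph{content} of
the slot in $T\in S_2$ is the vector $y(T)\in\mathbb Z^I_{\ge0}$ of
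multiplicities of its $t$ branches. On $S_2$, the indicator that $v$ is the
root of one of these branches agrees with
\[
\chi(u,v)=[v\text{ is the root of a branch}]\;g_1(|T_v|)\;g_2(\depth(v)).
\]
Here $g_1$ is the Lagrange polynomial indicating $m$ among the at most
$2\sqrt n$ branch sizes in the profile, and $g_2$ is the one indicating $i$
among the depths of the slots. So $\chi$ has degree at most $3\sqrt n$.

Put $D=Cm^{2/3}\log^{4/3}n$. For a linear form
$\phi(y)=\sum_{A\in I}\phi_Ay_A$, let $\hat\phi$ be a statistic of least
degree with $\hat\phi(A)=\phi_A$ for all $A\in I$. Define the cost of
$\phi$ to be $\deg(\hat\phi)/D$. Since $2m\le n$, the induction hypothesis
gives $K(m,|J|)\le D|J|^{2/3}$ for nonempty $J\subseteq I$. This is
property $(*)$. Moreover, on $S_2$,
\[
\phi(y(T))=\sum_v\chi(u,v)\,\hat\phi(T_v),
\]
which has degree at most $\deg(\hat\phi)+3\sqrt n+1$.

Now suppose that the slot has $s'$ different contents on some subset of
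$S_2$. By Corollary~\ref{cor:span}, every function of the content agrees on
that subset with a statistic of degree at most
\begin{equation}\label{eq:slot}
C\,(tm\,s')^{2/3}\log^{4/3}n+O(s'\sqrt n).
\end{equation}

\medskip\noindent\emph{Isolating one tree.}
A tree is determined by its profile and the contents of its slots. Start
with $S_2$, and repeat the following while more than one tree remains. In
round $j$, choose a slot that has $s_j\ge2$ different contents among the
remaining trees, and keep only the trees with one least frequent content.
Let $n_j=tm$ be the number of nodes in the branches of this slot.

No slot is chosen twice, so $\sum_jn_j\le n$. Round $j$ divides the number
of trees by at least $s_j$, so $\prod_js_j\le s$. As each $s_j\ge2$, this
gives $\sum_js_j\le s$. By H\"older's inequality,
\[
\sum_j(n_js_j)^{2/3}\le\Big(\sum_jn_j\Big)^{2/3}
\Big(\sum_js_j^2\Big)^{1/3}\le(ns)^{2/3}.
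\]
For each round, \eqref{eq:slot} provides a statistic that indicates the
kept trees among those present in that round. Let $f_2$ be the product of
these statistics. It equals $1$ on the last remaining tree $T^*$ and $0$ on
the rest of $S_2$.

\medskip\noindent\emph{Conclusion.}
The statistic
\[
f(T)=\sum_u\lambda(T,u)f_1(T,u)f_2(T,u)
\]
is nonzero at $T^*$ and zero on the rest of $S$. Hence
$\sum_Tc(T)f(T)\ne0$. Adding up the degrees, we find an absolute constant
$C_0\ge1$ with
\[
K(n,s)\le C(ns)^{2/3}\log^{4/3}n+C_0\,s\sqrt{n\log n}.
\]
Since also $K(n,s)\le n$, we may replace $s\sqrt{n\log n}$ here by
\[
\min\{n,\ s\sqrt{n\log n}\}\le n^{1/3}\big(s\sqrt{n\log n}\big)^{2/3}
=(ns)^{2/3}\log^{1/3}n .
\]
Finally, $\log^{4/3}n+\log^{1/3}n\le\log^{4/3}(2n)$. So
$C=\max\{3,C_0\}$ completes the induction.
\end{proof}

Applying Lemma~\ref{lem:traces} with the bound
$K(n,2)=O(n^{2/3}\log^{4/3}n)$ gives our main theorem.

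\begin{theorem}\label{thm:main}
There is an absolute constant $C'$ such that the following holds for all
$n\ge2$ and $q,\delta\in(0,1)$. The topology and the labels of any $n$-node
tree can be reconstructed up to isomorphism, with probability at least
$1-\delta$, from
\[
\exp\!\Big(\frac{C'\,n^{2/3}\log^{7/3}n}{1-q}\Big)\log\frac2\delta
\]
unordered TED traces.
\end{theorem}

The learner uses only the isomorphism class of each trace, and $q$ may
depend on $n$. So we also obtain the following.

\begin{corollary}
Fix $\varepsilon>0$ and let $1-q\ge n^{-1/3+\varepsilon}$. Then
$\exp(\tilde O(n^{1-\varepsilon}))$ TED traces suffice to reconstruct any
$n$-node tree up to isomorphism with high probability, even if an adversary
reorders the children of every node in every trace.
\end{corollary}

\section{A lower bound for unordered traces}\label{sec:lower}

We include the following example to show that a stretched exponential is
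the right form for Theorem~\ref{thm:main}. It is a doubling construction in
the spirit of Prouhet's.

\begin{theorem}\label{thm:lower}
Fix $q\in(0,1)$. For all large $n$, there is an $n$-node topology on which
recovering the labels up to isomorphism, with probability $2/3$, requires
$\exp(\Omega(\sqrt n))$ unordered traces.
\end{theorem}

\begin{proof}
For a forest $F$, let $P_F$ be the law of its unordered trace when roots
may also be deleted. Write disjoint union as a product, and let $B(F)$ be
the tree obtained by placing a new root with label $0$ above $F$. Extend
the product bilinearly, and $B$ linearly, to signed measures on forests.
The $\ell_1$ norm is submultiplicative, and $P_{FF'}=P_FP_{F'}$. Also
$P_{B(F)}=R(P_F)$, where $R=q\,\mathrm{id}+pB$ does not increase the
$\ell_1$ norm.

Let $X\not\cong Y$ be trees with the same topology. Then
\[
X'=B\big(B(XX)B(YY)\big)\qquad\text{and}\qquad Y'=B\big(B(XY)B(XY)\big)
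\]
are again nonisomorphic trees with the same topology. Write
$P_X=\alpha+\beta$ and $P_Y=\alpha-\beta$. Then $\|\alpha\|_1=1$, and
$\epsilon=\|\beta\|_1$ is the total variation distance between $P_X$ and
$P_Y$. Expanding,
\[
P_{X'}-P_{Y'}=4R\big(R(\alpha^2)R(\beta^2)-R(\alpha\beta)^2\big).
\]
So the distance for the new pair is at most $4\epsilon^2$.

Start with the paths labeled $0^j10^{j+1}$ and $0^{j+1}10^j$. Their
distance is at most twice the distance between $\mathrm{Bin}(j,p)$ and
$\mathrm{Bin}(j+1,p)$, so it is at most $1/8$ for some $j=j(q)$. After $i$
steps, the trees have $4^i(2j+3)-1$ nodes and distance at most $2^{-2^i}$.
Take the largest $i$ for which they have fewer than $n$ nodes, so that
$2^i=\Omega(\sqrt n)$. Put the same path on top of both to reach $n$ nodes.
This does not increase the distance. Distinguishing the two trees with
probability $2/3$ therefore takes at least $2^{2^i}/3$ traces.
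\end{proof}

\section{Discussion}

Subexponential reconstruction of arbitrary trees needs neither the topology
nor the sibling order. For fixed $q$, the worst-case number of unordered
traces lies between $\exp(\Omega(n^{1/2}))$ and $\exp(\tilde O(n^{2/3}))$,
and we leave the correct exponent open. Our result concerns sample
complexity only, since the learner searches through all $n$-node trees. It
would be interesting to achieve subexponential running time as well.

\begin{thebibliography}{99}

\bibitem{Ban} F.~Ban, X.~Chen, A.~Freilich, R.~A. Servedio and S.~Sinha.
Beyond trace reconstruction: population recovery from the deletion channel.
\emph{FOCS}, 2019.

\bibitem{BKKM} T.~Batu, S.~Kannan, S.~Khanna and A.~McGregor.
Reconstructing strings from random traces. \emph{SODA}, 2004.

\bibitem{BEK} P.~Borwein, T.~Erd\'elyi and G.~K\'os. Littlewood-type
problems on $[0,1]$. \emph{Proc. London Math. Soc.} 79:22--46, 1999.

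\bibitem{BR} T.~Brailovskaya and M.~Z. R\'acz. Tree trace reconstruction
using subtraces. \emph{J. Appl. Probab.} 60:629--641, 2023.

\bibitem{BVW} A.~Burudgunte, P.~Valiant and H.~Wang. Quasipolynomial trace
reconstruction. arXiv:2607.04073, 2026.

\bibitem{Chase} Z.~Chase. Separating words and trace reconstruction.
\emph{STOC}, 2021.

\bibitem{CDLSS} X.~Chen, A.~De, C.~H. Lee, R.~A. Servedio and S.~Sinha.
Polynomial-time trace reconstruction in the smoothed complexity model.
\emph{SODA}, 2021.

\bibitem{DRR} S.~Davies, M.~Z. R\'acz and C.~Rashtchian. Reconstructing
trees from traces. \emph{Ann. Appl. Probab.} 31:2772--2810, 2021.

\bibitem{DOS} A.~De, R.~O'Donnell and R.~A. Servedio. Optimal mean-based
algorithms for trace reconstruction. \emph{STOC}, 2017.

\bibitem{GGY} V.~Gandikota, A.~Grootveld and H.~Yang. Degree sequence
reconstruction from subgraph traces. arXiv:2609.09397, 2026.

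\bibitem{Mar21} T.~Maranzatto. Reconstructing arbitrary trees from traces
in the tree edit distance model. arXiv:2102.03173, 2021.

\bibitem{Mar24} T.~Maranzatto. Tree trace reconstruction: reductions to
string trace reconstruction. \emph{ISIT}, 2024.

\bibitem{MS} A.~McGregor and R.~Sengupta. Graph reconstruction from random
subgraphs. \emph{ICALP}, 2022.

\bibitem{NP} F.~Nazarov and Y.~Peres. Trace reconstruction with
$\exp(O(n^{1/3}))$ samples. \emph{STOC}, 2017.

\bibitem{OAIupper} OpenAI. A latest-anchor induction with spectrally
compact masks for worst-case trace reconstruction. Preprint,
\url{github.com/openai/math}, October 2026.

\bibitem{OAIlower} OpenAI. Quantitative lower bounds for trace
reconstruction. Preprint, \url{github.com/openai/math}, September 2026.

\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex
Plane}. Cambridge University Press, 1995.

\bibitem{WY} A.~Wigderson and A.~Yehudayoff. Population recovery and
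partial identification. \emph{FOCS}, 2012.

\bibitem{KR} I.~Krasikov and Y.~Roditty. On a reconstruction problem for
sequences. \emph{J. Combin. Theory Ser. A} 77:344--348, 1997.

\end{thebibliography}

\end{document}
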